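# Adding flows before cutting: a short derivation of the GDDL-like inequalities for the (Precedence Constrained) Asymmetric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Gouveia, Pesneau, Ruthmair and Santos (2017) proved that the linear relaxation of a model with two linked flows implies the GDDL inequalities, and obtained further inequalities from other pairs of flows. We prove these results by adding the flows first and counting what enters a single node set. For the GDDL inequalities alone the saving is modest, since the original proof is short and uses the same multipliers. The main saving is that the same count gives all the GDDL-like families and their strengthenings by node elimination. This includes the one family that was proved by cases and had no flow derivation. We also give a six-node precedence constrained instance on which, without node elimination, the two-flow model has a better bound than the GDDL and simple cut inequalities. The two models had been conjectured to be equivalent.

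**Keywords:** traveling salesman, precedence constraints, network flows, projection, valid inequalities

## 1 Introduction

Let $G=(V,A)$ be the complete directed graph on $V=\{1,\dots,n\}$, with a cost on each arc. A *tour* is a Hamiltonian circuit, read from node 1 back to node 1. The Asymmetric Traveling Salesman Problem (ATSP) asks for a cheapest tour. In the precedence constrained version (PCATSP) we are also given a set $B$ of ordered pairs of distinct nodes of $V\setminus\{1\}$. A tour is then *feasible* if it visits $i$ before $j$ for every $(i,j)\in B$.

We encode a tour by binary variables. Here $x_{pq}=1$ means that arc $(p,q)$ is used, and $v_i^j=1$ means that $i$ is visited before $j$. For a vector $y$ indexed by $A$, let $y(P,Q)$ be its sum over the arcs with tail in $P$ and head in $Q$, and let
$$\nabla y(p)=y(V,p)-y(p,V)$$
be its net inflow at $p$. The linear programming (LP) relaxations below share the bounds $0\le x,v\le 1$ and the constraints
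$$x(p,V)=x(V,p)=1,\qquad \forall p\in V,\tag{1}$$
$$v_i^j+v_j^i=1,\quad x_{ij}\le v_i^j,\qquad \forall \text{ distinct } i,j\in V\setminus\{1\},\tag{2}$$
$$v_i^j=1,\qquad \forall (i,j)\in B.\tag{3}$$
Throughout, $i,j,k,r,s$ denote distinct nodes of $V\setminus\{1\}$.

The generalized disaggregated Desrochers and Laporte (GDDL) inequalities are due to Gouveia and Pires (1999, 2001), and were studied further by Gouveia and Pesneau (2006). Their cut form is
$$x(S',S)\ge v_i^k+v_k^j,\qquad \forall \text{ partitions } (S',S) \text{ of } V,\ \ 1,k\in S',\ \ i,j\in S.\tag{4}$$

The central result of Gouveia, Pesneau, Ruthmair and Santos (2017), henceforth GPRS, is that (4) follows from the LP relaxation of their $(f,g)$-disjoint path model (their Proposition 2). We know of no proof other than theirs. It first establishes a cut inequality for each flow in that flow's own node-deleted graph. It then splits $V$ into six blocks, selects a different cut for each flow, and merges the two cuts. Their Propositions 3–5 state analogues for other pairs of flows. Their Proposition 6 treats one more family by a case analysis, and their Propositions 7–11 use $B$ to delete nodes from the cuts, the last without a written proof.

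We add the flows before taking any cut, which removes the auxiliary inequalities, the six blocks and the merging. Section 2 proves the central result in this way. It also shows that the multipliers are forced, so a derivation from the same constraints can be simplified only in its arrangement. Sections 3 and 4 obtain all the other propositions just listed from the same count. Section 5 shows that the flow model contains more information than the cuts.

The count itself is classical: it is the easy direction of the theorems of Ford and Fulkerson (1956) and Gale (1957). The flow systems, their pairings, the disjointness of the paired paths and the idea of intersecting the sets of deleted nodes are all due to GPRS. Letchford and Salazar-González (2016) had earlier linked flows along chains of fixed precedences and projected such models. Deleting predecessors and successors from cuts goes back at least to Balas et al. (1995). No result from these papers is assumed in our proofs.

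## 2 Recovering the GDDL inequalities

### 2.1 From two linked flows ...

The LP relaxation of the $(f,g)$-disjoint path model has two kinds of nonnegative flows:

- $f^{i,k}$ sends $v_i^k$ units from 1 to $i$ and avoids $k$;
- $g^{k,j}$ sends $v_k^j$ units from $k$ to $j$ and avoids 1.

Thus each flow has the stated net inflow at its destination, and net inflow zero at every node other than its origin and destination. The flows are linked, arc by arc, by
$$f^{i,k}+g^{k,j}\le x,\qquad \forall\, i,k,j.\tag{5}$$

We regard each flow as a vector on all of $A$, equal to zero on arcs that meet an avoided node. We also set it to zero on arcs that enter its origin or leave its destination. This changes no projection, since in GPRS the latter variables occur in no balance constraint, and lowering them preserves the linking constraints.

### 2.2 ... to a single count

**Proposition 1** (GPRS, Proposition 2). *Every solution of the LP relaxation of the $(f,g)$-disjoint path model satisfies (4).*

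*Proof.* Let $z=f^{i,k}+g^{k,j}$, so that $0\le z\le x$. The set $S$ contains both destinations and neither origin, and arcs inside $S$ cancel when net inflows are added. Hence
$$v_i^k+v_k^j=\sum_{p\in S}\nabla z(p)=z(S',S)-z(S,S')\le x(S',S).\qquad\square$$

The following observation is not used later. It delimits what any further simplification could achieve.

**Remark 1.** *Fix $i,k,j$ and $(S',S)$, and discard the redundant balance equations at the two origins. There is only one way of writing (4) as a linear combination of the remaining balance equations of $f^{i,k}$ and $g^{k,j}$, their nonnegativity constraints and their linking constraints, with nonnegative multipliers on the inequalities.*

Indeed, the coefficients of $x$ force the multiplier $\lambda_{pq}$ of (5) to be 1 on arcs from $S'$ to $S$ and 0 elsewhere. Let $\pi_p$ be the multiplier of the equation for $\nabla f^{i,k}(p)$, with $\pi_1=0$. The coefficient of $v_i^k$ gives $\pi_i=1$, and that of a variable $f^{i,k}_{pq}$ gives $\pi_q-\pi_p\le\lambda_{pq}$. For $p\notin\{1,i,k\}$, the arcs $(p,i)$ and $(1,p)$ therefore give
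$$1-\lambda_{pi}\le\pi_p\le\lambda_{1p}.$$
Both bounds are 1 if $p\in S$, and both are 0 otherwise. The same argument applies to $g^{k,j}$, and the nonnegativity multipliers are then determined.

## 3 Recovering the other inequalities

### 3.1 From one description of all the flow systems ...

A flow $y$ is specified by a *chain* $(u_1,\dots,u_m)$ of $m\ge2$ distinct nodes of $V\setminus\{1\}$ and an index $t\in\{0,\dots,m\}$. Put $u_0=u_{m+1}=1$. The flow has origin $u_t$ and destination $u_{t+1}$. Its set of avoided nodes and its demand are
$$N_y=\{u_0,\dots,u_m\}\setminus\{u_t,u_{t+1}\},\qquad \delta_y=1-\sum_{l=1}^{m-1}\bigl(1-v_{u_l}^{u_{l+1}}\bigr).$$
With the conventions of Section 2.1, its *flow system* is
$$y\ge0,\qquad \nabla y(u_{t+1})\ge\delta_y,\qquad \nabla y(p)=0\quad\forall p\notin\{u_t,u_{t+1}\},\tag{6}$$
where the demand is met with equality if $m=2$.

The systems $f,g,h$ of GPRS are the cases $m=2$, $t=0,1,2$. Their systems $a,b,c,d$ are the cases $m=3$, $t=0,1,2,3$. The chain is written as a superscript.

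### 3.2 ... to all the projected inequalities at once

**Proposition 2.** *Let $F$ be a finite family of flows satisfying (6) and*
$$\sum_{y\in F}y\le x,\tag{7}$$
*and suppose that they all vanish on the arcs meeting a node set $R$. Then*
$$x(S',S)\ge\sum_{y\in F}\delta_y\tag{8}$$
*for every partition $(S',S)$ of $V\setminus R$ with all origins in $S'$ and all destinations in $S$.*

*Proof.* The sum $z=\sum_{y\in F}y$ vanishes on the arcs meeting $R$, so
$$\sum_{y\in F}\delta_y\le\sum_{p\in S}\nabla z(p)=z(S',S)-z(S,S')\le x(S',S).\qquad\square$$

Taking $R=\bigcap_{y\in F}N_y$ gives the following table. Its last column refers to the numbering in GPRS.

| $F$ | In $S'$ | In $S$ | $R$ | Right-hand side of (8) | GPRS |
|---|---|---|---|---|---|
| $f^{i,k},\ g^{k,j}$ | $1,k$ | $i,j$ | $\emptyset$ | $v_i^k+v_k^j$ | Prop. 2 |
| $g^{i,k},\ h^{k,j}$ | $i,j$ | $k,1$ | $\emptyset$ | $v_i^k+v_k^j$ | (35) |
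| $g^{i,j},\ c^{j,r,s}$ | $i,r$ | $j,s$ | $\{1\}$ | $v_i^j+v_j^r+v_r^s-1$ | Prop. 3 |
| $b^{i,j,r},\ g^{r,s}$ | $i,r$ | $j,s$ | $\{1\}$ | $v_i^j+v_j^r+v_r^s-1$ | after Prop. 3 |
| $b^{i,j,r},\ h^{r,s}$ | $i,s$ | $j,1$ | $\{r\}$ | $v_i^j+v_j^r+v_r^s-1$ | Prop. 4 |
| $f^{i,j},\ c^{j,r,s}$ | $1,r$ | $i,s$ | $\{j\}$ | $v_i^j+v_j^r+v_r^s-1$ | Prop. 4 |
| $b^{i,j,k},\ c^{k,r,s}$ | $i,r$ | $j,s$ | $\{1,k\}$ | $v_i^j+v_j^k+v_k^r+v_r^s-2$ | Prop. 5 |
| $a^{i,j,k},\ g^{j,k},\ f^{k,j},\ c^{k,r,s}$ | $1,j,r$ | $i,k,s$ | $\emptyset$ | $v_i^j+v_j^k+v_k^r+v_r^s-1$ | (65) |

This proves their Propositions 2–5. A family with a single flow gives the simple cuts ($m=2$) and the 2-path cuts ($m=3$) of Gouveia and Pesneau (2006).

To our knowledge, the family in the last row is new. Its demands add up to
$$(v_i^j+v_j^k-1)+v_j^k+v_k^j+(v_k^r+v_r^s-1),$$
and the two middle terms sum to 1 by (2).

GPRS suggested that this inequality might come from linking the flows of a GDDL inequality with the flow of a 2-path cut. The direct attempt, $f^{i,j}+g^{j,k}+c^{k,r,s}\le x$, is not valid: on the tour $(1,k,r,s,i,j,1)$, the first and third flows both need the full capacity of arc $(r,s)$. The next section shows that the version with four flows is valid.

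## 4 Validity and node elimination

Let $N_B^-(u)=\{p:(p,u)\in B\}$ and $N_B^+(u)=\{q:(u,q)\in B\}$. For a flow $y$ with chain $(u_1,\dots,u_m)$ and index $t$, put
$$N_y^B=N_y\cup\bigcup_{1\le l\le t}N_B^-(u_l)\cup\bigcup_{t<l\le m}N_B^+(u_l).$$
These are the sets of deleted nodes in Section 4 of GPRS. For $f^{i,k}$ we follow the definition given before their Proposition 10, and read the $N_B^-(k)$ in their display (67) as a misprint for $N_B^+(k)$.

**Proposition 3.** *Let $F$ consist of a single flow or be a family from the table. Every feasible tour extends to binary flows $y\in F$ that satisfy (6) and (7) and avoid the sets $N_y^B$. Consequently, (8) is valid for the PCATSP for every $R\subseteq\bigcap_{y\in F}N_y^B$ and every partition as in Proposition 2.*

*Proof.* Call $y$ *active* if the tour visits its chain in order. If $y$ is inactive, then $\delta_y\le0$, with equality when $m=2$, and we take $y=0$. If $y$ is active, then $\delta_y=1$, and we take the incidence vector of the part of the tour from $u_t$ to $u_{t+1}$. Every node of $N_y^B$ is visited strictly before or strictly after this part.

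For (7), the active parts must be arc-disjoint. In each pair of the table, the first chain ends at the node where the second begins, and the two parts lie on opposite sides of that node.

In the last row, the part of $c^{k,r,s}$ lies after $k$, and the other active parts end no later than $k$. The parts of $a^{i,j,k}$ and $g^{j,k}$ lie on opposite sides of $j$, and neither is active when $f^{k,j}$ is.

Proposition 2 now gives (8). $\square$

Single flows give Propositions 1 and 7–9 of GPRS, the pairs give their Propositions 10 and 11, and the last row with $R=\emptyset$ gives their Proposition 6.

GPRS left open how to eliminate nodes from this last family. In the last row, $N_y^B$ contains $N_B^+(k)$ for the first three flows and $N_B^-(r)\cup N_B^+(s)$ for the fourth. Proposition 3 therefore contains the following rule.

**Proposition 4.** *Let $R\subseteq N_B^+(k)\cap\bigl(N_B^-(r)\cup N_B^+(s)\bigr)$. Every feasible tour satisfies*
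$$x(S',S)\ge v_i^j+v_j^k+v_k^r+v_r^s-1$$
*for all partitions $(S',S)$ of $V\setminus R$ with $1,j,r\in S'$ and $i,k,s\in S$.*

## 5 Comparing the flow model with the cut model

GPRS conjectured that the $(f,g)$-disjoint path model is equivalent to the model formed by (4) and the simple cuts associated with $f$ and $g$. The following example separates the two models, even if the simple cuts associated with $h$ are added to the latter. As in the conjecture, neither model uses the node elimination of Section 4.

**Proposition 5.** *There is a PCATSP instance with six nodes for which the LP relaxation given by (1)–(4) and all simple cuts has value zero, whereas that of the $(f,g)$-disjoint path model with (1)–(3) has positive value.*

*Proof.* Arrange the layers $\{1,2\}$, $\{3,4\}$, $\{5,6\}$ cyclically, and let $H$ consist of the twelve arcs from a layer to the next. Give these arcs cost 0 and all others cost 1. Let $B=\{3,4\}\times\{5,6\}$.

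Set $x=\frac12$ on $H$ and $x=0$ elsewhere. Set $v_p^q=1$ and $v_q^p=0$ for $(p,q)\in B$, and set all other $v$ variables to $\frac12$. This point has cost zero and satisfies (1)–(3).

In (4), the right-hand side is at most $\frac32$. The smaller side $T$ of the partition has two or three nodes, and $H$ contains no two opposite arcs. By (1),
$$x(S',S)=|T|-x(T,T)\ge|T|-\tfrac12\tbinom{|T|}{2}=\tfrac32 .$$

The simple cuts require capacity $v_i^k$ on each cut from 1 to $i$ in $G-k$, from $i$ to $k$ in $G-1$, and from $k$ to 1 in $G-i$. Deleting any node leaves $H$ strongly connected, so all these cuts have capacity at least $\frac12$. If $v_i^k=1$, we may assume by symmetry that $(i,k)=(3,5)$. Capacity at least 1 then follows from these pairs of arc-disjoint paths in $H$:

- $(1,3)$ and $(1,4,6,2,3)$, avoiding 5;
- $(3,5)$ and $(3,6,2,4,5)$, avoiding 1;
- $(5,1)$ and $(5,2,4,6,1)$, avoiding 3.

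Hence the cut model has value zero.

Now suppose that the flow model has a solution of cost zero, so that its $x$ is supported on $H$. For $i\in\{3,4\}$ we have $f^{i,5}(V,i)=v_i^5=1=x(V,i)$, and (5) gives $g^{5,6}(V,i)=0$. Thus $g^{5,6}$ passes through neither 3 nor 4. Every arc of $H$ entering 6 starts at one of these nodes, so $v_5^6=0$. By symmetry $v_6^5=0$, contradicting (2).

The flow model is feasible by the construction in Proposition 3, so its optimum is attained and is positive. $\square$

The same point shows that the two relaxations differ in the space of the $x$ and $v$ variables when $B=\emptyset$. We make no claim about their LP bounds in that case.

## 6 Conclusion

Once the linked flows are added, each GDDL-like inequality says that the net inflow of a node set is at most the capacity entering it. A node can be deleted from the cut whenever all the flows avoid it. This accounts for all the propositions of GPRS, and supplies a flow derivation and an elimination rule for their last family. We have not tested that rule computationally. Describing the full projection of the $(f,g)$-disjoint path model, which by Proposition 5 requires further inequalities, is left open.

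## References

E. Balas, M. Fischetti, and W. R. Pulleyblank. The precedence-constrained asymmetric traveling salesman polytope. *Mathematical Programming*, 68:241–265, 1995.

L. R. Ford, Jr. and D. R. Fulkerson. Maximal flow through a network. *Canadian Journal of Mathematics*, 8:399–404, 1956.

D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics*, 7(2):1073–1082, 1957.

L. Gouveia and P. Pesneau. On extended formulations for the precedence constrained asymmetric traveling salesman problem. *Networks*, 48(2):77–89, 2006.

L. Gouveia, P. Pesneau, M. Ruthmair, and D. Santos. Combining and projecting flow models for the (Precedence Constrained) Asymmetric Traveling Salesman Problem. *Networks*, doi:10.1002/net.21765. Numbering follows the preprint hal-01655793, 2017.

L. Gouveia and J. M. Pires. The asymmetric travelling salesman problem and a reformulation of the Miller-Tucker-Zemlin constraints. *European Journal of Operational Research*, 112:134–146, 1999.

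L. Gouveia and J. M. Pires. The asymmetric travelling salesman problem: On generalizations of disaggregated Miller-Tucker-Zemlin constraints. *Discrete Applied Mathematics*, 112:129–145, 2001.

A. N. Letchford and J.-J. Salazar-González. Stronger multi-commodity flow formulations of the (capacitated) sequential ordering problem. *European Journal of Operational Research*, 251(1):74–84, 2016.
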